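\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Sharp large deviations for stochastic gradient descent\\ with strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

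\begin{document}
\maketitle

\begin{abstract}
Bajovi\'c, Jakoveti\'c and Kar proved a large deviations upper bound for stochastic gradient descent (SGD) with a strongly convex cost and step size of order $1/k$. Such a bound concerns the logarithm of a rare event probability. Under additional smoothness, and for non-lattice noise, we determine the probability itself up to a factor $1+o(1)$. The cost need not be quadratic, the dimension is arbitrary, and the noise need not have a density or be sub-Gaussian. For i.i.d.\ noise whose support lies in no half-space, the result covers almost every threshold for the distance to the solution and for the optimality gap. It also gives the form $Ck^{-1/2}e^{-k\mathbf I}$, with a formula for $C$, for almost every half-space. For bounded or iterate-dependent noise, the same holds in an explicit region around the solution. Some restriction is necessary: we give an example with a quadratic cost and Gaussian noise in which, beyond a critical threshold, $k^{-1/2}$ is replaced by an arbitrarily high power of $1/k$.
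\end{abstract}

\section{Introduction}

Let $X_k$ be random vectors in $\R^d$ that converge to a point $x^\star$, and let $F$ be a closed set that does not contain $x^\star$. For sufficiently regular $F$, a large deviations principle (LDP) \cite{DZ} describes the rare event $\{X_k\in F\}$ through a rate function $I$:
\begin{equation}\label{eq-rough}
\PP(X_k\in F)=e^{-k\mathbf I(F)+o(k)},\qquad \mathbf I(F)=\inf_{x\in F}I(x).
\end{equation}
The factor $e^{o(k)}$ is left undetermined, so even the exact rate function does not give the order of magnitude of the probability. For averages of i.i.d.\ non-lattice variables and a half-line $F$, Bahadur and Rao \cite{BR} identified this factor:
\begin{equation}\label{eq-sharp}
\PP(X_k\in F)=(C+o(1))\,k^{-1/2}e^{-k\mathbf I(F)} .
\end{equation}
Statements of this kind are called \emph{sharp} large deviations.

We study sharp large deviations for the SGD recursion
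\begin{equation}\label{eq-sgd}
X_{k+1}=X_k-\frac{a}{k+b}\,\big(\nabla f(X_k)-Z_k\big),\qquad k=1,2,\dots,
\end{equation}
where $f$ is smooth and strongly convex, $a,b>0$, and the law of the centered noise $Z_k$ may depend on $X_k$. The main theorem of Bajovi\'c, Jakoveti\'c and Kar \cite[Theorem~1]{BJK} is an upper bound of the form \eqref{eq-rough} for this recursion. Its rate function is the conjugate of $\Psi^\star+r$, where $\Psi^\star$ comes from linearizing at $x^\star$ and the remainder $r$ bounds the linearization error. They obtain a matching lower bound when $f$ is quadratic and the noise is i.i.d.

\textbf{Contributions}. We replace the upper bound by an asymptotic equality. Theorem~\ref{thm-main} states that
\[
\PP(X_k\in F)=(1+o(1))\Big(\frac{n}{2\pi}\Big)^{d/2}\int_{F\cap U}A(x)\,e^{-nI(x)}\,dx,\qquad n=k+b-1 .
\]
Here $I$ is the value of a control problem, the amplitude $A$ is given by an integral along the optimal path, and $U$ is a neighborhood of the minimizers of $I$ on $F$. These minimizers must lie in an open set $\cR\ni x^\star$ of regular points. Theorem~\ref{thm-generic} verifies this condition for almost every threshold in an explicit range, and gives \eqref{eq-sharp} for almost every half-space in that range. The range is unrestricted for i.i.d.\ noise whose support lies in no half-space. Compared with \cite{BJK}, we require more derivatives and nondegenerate noise, and we drop sub-Gaussianity. For lattice noise we obtain the probability up to constant factors.

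We also show that \eqref{eq-sharp} can fail for SGD. With iterate-dependent noise, the most likely way to end far from $x^\star$ may be to stay away from it during the whole run. The power of $k$ can then change, and Proposition~\ref{prop-anomalous} computes it in a family of examples. This effect cannot be seen on the scale \eqref{eq-rough}.

Large deviations of stochastic approximation go back to \cite{Woodroofe} in the scalar case. The works \cite{Kushner,DK,HLNW} treat paths over a bounded window of the limiting differential equation, with \cite{HLNW} allowing state-dependent Markov noise. The bound of \cite{BJK} was extended to Polyak--\L{}ojasiewicz costs in \cite{JKL}. Recent papers give tail exponents for nonconvex costs \cite{ABJKS} and the optimal worst-case exponent for subgradient methods \cite{vP}. These fixed-threshold results are on the logarithmic scale. Finer results are known in other regimes: local limit theorems on the central limit scale \cite{KMH}, Cram\'er-type moderate deviations \cite{Cramer}, and exact tails for constant step sizes and infinite-variance noise \cite{LLWW}. We know of no earlier result of type \eqref{eq-sharp} for \eqref{eq-sgd} with a non-quadratic cost.

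Several of our tools are borrowed. Amplitudes that solve a transport equation are familiar for small-noise diffusions \cite{BenArous,BouchetReygner}, and precise asymptotics for Markov processes on bounded time intervals are treated in \cite{Wentzell}. Smoothness of a quasipotential is derived from an invariant manifold in \cite{DayDarden}. The principle that a proximal subgradient forces a value function to be locally smooth is due to \cite{CF}. Our comparison with Gaussian kernels is a parametrix argument, as in \cite{KMH}, and our use of the Choquet--Deny theorem follows the proof of the renewal theorem in \cite{Feller}. The difficulty specific to \eqref{eq-sgd} is that an error of order one in the exponent changes the answer. Such errors must be controlled over the whole run, including the early iterations, in which the noise is not small.

Section~2 states the assumptions and introduces $I$ and $\cR$. Section~3 contains the main results, and Section~4 works out Gaussian examples. Section~5 proves the main lemma, and Section~6 concludes. The remaining proofs are in the appendices.

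\section{Setup and preliminaries}

We translate coordinates so that $x^\star=0$, and write $g=\nabla f$ and $H^\star=\nabla^2f(0)$. The initial point $X_1$ is deterministic. We denote by $|\cdot|$ the Euclidean or operator norm, by $\BB_x(r)$ a closed ball, and by $\cN(\cdot\,;W)$ the centered normal density with covariance $W$. Positive constants $c,C$ may change from line to line. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ means that it stays between two positive constants.

\begin{assumption}\label{as-f}
The cost $f$ is $C^2$, with $\mu\,\Id\preceq\nabla^2f\preceq L\,\Id$, and $a\mu>1$.
\end{assumption}

\begin{assumption}\label{as-noise}
Given the past, $Z_k$ has law $\pi_{X_k}$, where each $\pi_x$ has mean zero. The function $\Lambda(\lambda;x)=\log\int e^{\lambda\cdot z}\pi_x(dz)$ satisfies, for all $t,\lambda,x,y$,
\[
\overline\Lambda(t):=\sup_{x\in\R^d,\ |\lambda|\le t}\Lambda(\lambda;x)<\infty,
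\qquad
|\Lambda(\lambda;x)-\Lambda(\lambda;y)|\le L_\Lambda|\lambda|^2|x-y| .
\]
\end{assumption}

These are the conditions of \cite{BJK}, with the sub-Gaussian bound $\overline\Lambda(t)\le C_1t^2/2$ weakened to finiteness. They imply, for every $t>0$,
\begin{equation}\label{eq-moments}
\sup_x\int e^{t|z|}\pi_x(dz)<\infty,\qquad
\sup_x|\nabla_\lambda\Lambda(\lambda;x)|\le C_t|\lambda|\quad\text{for }|\lambda|\le t .
\end{equation}
For sharp asymptotics we add the following condition.

\begin{assumption}\label{as-smooth}
The cost $f$ is $C^4$, $\Lambda$ is jointly $C^3$, and every $\pi_x$ has a nonsingular covariance matrix.
\end{assumption}

We call $\pi_x$ \emph{non-lattice} if the differences of the points of its support generate a dense subgroup of $\R^d$. This holds for laws with a density, and also for laws on $d+2$ or more generic points. With $\Sigma_0$ the covariance of $\pi_0$, let $S\succ0$ be the solution of
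\begin{equation}\label{eq-S}
(aH^\star-\tfrac12\Id)S+S(aH^\star-\tfrac12\Id)=a^2\Sigma_0 .
\end{equation}

\subsection{The rate function}

Put $n=k+b-1$ and $Y_n=X_k$. The indices $j,m,n$ will range over $b,b+1,\dots$. Then
\[
Y_n=Y_{n-1}+\xi_n/n .
\]
Given $Y_{n-1}=x$, the increment $\xi_n$ is distributed as $\xi=a(Z-g(x))$, where $Z$ has law $\pi_x$. We write $\E_x$ for the corresponding expectation, and set
\[
\cH(x,p)=\log\E_xe^{p\cdot\xi}=\Lambda(ap;x)-a\,p\cdot g(x),\qquad
\cL(x,u)=\sup_p\{p\cdot u-\cH(x,p)\}\ge0 .
\]

\begin{definition}
A locally absolutely continuous path $\phi:(-\infty,0]\to\R^d$ is \emph{admissible} if $e^s\phi(s)\to0$ as $s\to-\infty$. We define
\begin{equation}\label{eq-I}
I(x)=\inf\Big\{\int_{-\infty}^0e^s\cL(\phi,\dot\phi)\,ds:\ \phi\text{ admissible},\ \phi(0)=x\Big\}.
\end{equation}
\end{definition}

The point $\phi(s)$ represents the iterate with index $ne^s$. Concatenating paths gives, for $s<0$ and any absolutely continuous $\phi$ on $[s,0]$,
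\begin{equation}\label{eq-DP}
I(\phi(0))\le e^sI(\phi(s))+\int_s^0e^r\cL(\phi,\dot\phi)\,dr,
\end{equation}
with equality along optimal paths. The next lemma is proved in Appendix~A.

\begin{lemma}\label{lem-I}
Under Assumptions~\ref{as-f}--\ref{as-noise}, $I$ is lower semicontinuous, $I(0)=0$, and $I(x)\ge c\min\{|x|,|x|^2\}$. The infimum in \eqref{eq-I} is attained whenever it is finite.
\end{lemma}

\subsection{Key technical lemma}

A vector $p$ is a \emph{proximal subgradient} of $I$ at $x$, written $p\in\partial_PI(x)$, if $I(x)<\infty$ and $I(y)\ge I(x)+p\cdot(y-x)-C|y-x|^2$ for some $C$ and all $y$ near $x$. A function is \emph{locally semiconcave} if, locally, it becomes concave after subtracting a multiple of $|x|^2$. A \emph{characteristic} is a solution of
\begin{equation}\label{eq-char}
\dot\phi=\cH_p(\phi,p),\qquad \dot p=-p-\cH_x(\phi,p).
\end{equation}

\begin{definition}
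A point $x$ is \emph{regular} if, for some $p\in\partial_PI(x)$, the characteristic equal to $(x,p)$ at $s=0$ exists for all $s\le0$ and tends to $(0,0)$ as $s\to-\infty$. The set of regular points is denoted by $\cR$.
\end{definition}

To describe the size of $\cR$ in terms of the data, let $\varrho=(a\mu-1)/(a^2L_\Lambda)\in(0,\infty]$ and
\[
\cO=\Big\{x:\ \min_{|p|=r}\cH(x,p)>0\ \text{ for some }r\in(0,\varrho)\Big\}.
\]
Under Assumption~\ref{as-smooth}, this is an open neighborhood of $0$.

\begin{remark}\label{rem-O}
For i.i.d.\ noise, $\varrho=\infty$, and $\cO$ contains every $x$ for which $g(x)$ is interior to the convex hull of the noise support. Thus $\cO=\R^d$ if the support lies in no affine half-space. For iterate-dependent Gaussian noise with covariance at least $\sigma^2\Id$, the set $\cO$ contains all $x$ with $|g(x)|<\sigma^2(a\mu-1)/(2aL_\Lambda)$.
\end{remark}

\begin{lemma}\label{lem-reg}
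Let Assumptions~\ref{as-f}--\ref{as-smooth} hold.
\begin{enumerate}
\item The set $\cR$ is open and contains $0$. On $\cR$, the function $I$ is $C^3$ and satisfies
\begin{equation}\label{eq-HJ}
I(x)+\cH(x,\nabla I(x))=0 .
\end{equation}
The backward orbits of the vector field $v(x)=\cH_p(x,\nabla I(x))$ stay in $\cR$ and tend to $0$. Moreover, $\nabla^2I(0)=S^{-1}$ and $Dv(0)=S(aH^\star-\Id)S^{-1}$.
\item If $p\in\partial_PI(x)$, then $I(x)+\cH(x,p)\le0$. If in addition $|p|<\varrho$ or $x\in\cO$, then $x\in\cR$.
\item On $\cO$, the function $I$ is finite and locally semiconcave. The set $\cO\setminus\cR$ has Lebesgue measure zero.
\end{enumerate}
\end{lemma}

The proof is in Appendix~B.

\section{Sharp large deviations for SGD iterates $X_k$}

\subsection{A bound on the exponential scale}

We first need a logarithmic bound, which will let us discard trajectories far from the optimal path. It is proved in Appendix~A.

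\begin{lemma}\label{lem-UB}
Under Assumptions~\ref{as-f}--\ref{as-noise}, $\limsup_n n^{-1}\log\PP(Y_n\in F)\le-\mathbf I(F)$ for every closed $F$. Also, $\E e^{n\tilde I(Y_n)}\le e^{o(n)}$ for every continuous, compactly supported $\tilde I\le I$.
\end{lemma}

\begin{remark}\label{rem-compare}
Lemma~\ref{lem-UB} already contains the bound of \cite{BJK}. If $\overline\Lambda(t)\le C_1t^2/2$, we show in Appendix~A that $I$ is at least the conjugate of $\Psi^\star+r$, where
\[
\Psi^\star(\lambda)=\int_0^1\Lambda(a\,t^{aH^\star-\Id}\lambda;0)\,dt,\qquad
r(\lambda)=a^2L_\Lambda|\lambda|^2\delta+a|\lambda|\sup_{|x|\le\delta}|g(x)-H^\star x|,
\]
and $\delta=2a^2C_1|\lambda|/(2a\mu-1)$. The radius $\delta$ used in \cite{BJK} is larger.\footnote{The arXiv version of \cite{BJK} has $\delta^2$ in the first term of $r$. The Lipschitz condition on $\Lambda$ yields the first power of $\delta$ at that step, and we compare with the bound so corrected. The two versions agree when $L_\Lambda=0$.}
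\end{remark}

\subsection{Main result: sharp asymptotics for $X_k$}

We state the main lemma in a form that also covers optimal paths which do not start from the solution. This will be needed in Section~\ref{sec-anomalous}.

\begin{definition}
A \emph{basin} is a pair $(\cU,\bar x)$, with $\cU$ open and $\bar x\in\cU$, that has three properties. First, $I$ is $C^3$ and satisfies \eqref{eq-HJ} on $\cU$. Second, for $x\in\cU$, the solution $\phi_x$ of $\dot\phi=v(\phi)$, $\phi(0)=x$, stays in $\cU$ for all $s\le0$ and tends to $\bar x$ as $s\to-\infty$. Third, the eigenvalues of $Dv(\bar x)$ have positive real parts.
\end{definition}

On a basin, define
\begin{equation}\label{eq-w}
\Sigma(x)=\cH_{pp}(x,\nabla I(x)),\qquad
w=\tfrac12\tr\big[(\Sigma+vv^\top)\nabla^2I\big]-\dv v-\tfrac d2,\qquad \theta=w(\bar x).
\end{equation}
Let $\bar S\succ0$ solve $\bar S+Dv(\bar x)\bar S+\bar S\,Dv(\bar x)^\top=\Sigma(\bar x)$. The \emph{amplitude} is
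\begin{equation}\label{eq-A}
A(x)=(\det\bar S)^{-1/2}\exp\int_{-\infty}^0\big(w(\phi_x(s))-\theta\big)\,ds .
\end{equation}
It is positive and continuous, because $w$ is $C^1$ and the orbits converge exponentially, locally uniformly in $x$.

By Lemma~\ref{lem-reg}, $(\cR,0)$ is a basin. For this basin, \eqref{eq-S} gives $\bar S=S$. Hence $\tr(\Sigma(0)S^{-1})=d+2\dv v(0)$, and so $\theta=0$.

We examine the law of $Y_n$ on the scale of a single step, through the measures
\[
\sigma_{n,x}(E)=(2\pi n)^{d/2}\,n^{-\theta}\;\E\big[e^{nI(Y_n)};\ n(Y_n-x)\in E\big].
\]

\begin{lemma}\label{lem-main}
Let Assumptions~\ref{as-f}--\ref{as-smooth} hold, and let $(\cU,\bar x)$ be a basin. There is a constant $\beta\in[0,\infty)$, equal to $1$ for the basin $(\cR,0)$, with the following property. If $x_n\to x\in\cU$, then every subsequence of $\sigma_{n,x_n}$ has a vaguely convergent subsequence. Each limit $\sigma$ satisfies
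\begin{equation}\label{eq-coarse}
\sup_u\sigma(\BB_u(1))\le C,\qquad
\Big|\int\cN(u;R^2\Id)\,\sigma(du)-\beta A(x)\Big|\le\frac CR\quad\text{for all }R\ge1,
\end{equation}
with $C$ locally uniform in $x$. If $\pi_x$ is non-lattice, then $\sigma(du)=\beta A(x)\,du$.
\end{lemma}

Lemma~\ref{lem-main} is proved in Section~\ref{sec-proof}. The two theorems below are deduced from it in Appendix~C. We call the minimizers of $I$ on $F$ the \emph{dominating points} of $F$. A closed set has \emph{Lipschitz boundary} if, near each boundary point, it is the epigraph of a Lipschitz function in suitable orthonormal coordinates.

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{as-f}--\ref{as-smooth} hold, let $n=k+b-1$, and let $A$ be the amplitude of $(\cR,0)$.
\begin{enumerate}
\item Suppose that $x_k\to x\in\cR$ and that $\pi_x$ is non-lattice. For every bounded Borel set $E$ whose boundary has measure zero,
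\[
\PP\Big(X_k\in x_k+\frac En\Big)=\frac{e^{-nI(x_k)}}{(2\pi n)^{d/2}}\Big(A(x)\int_Ee^{-\nabla I(x)\cdot u}\,du+o(1)\Big).
\]
\item Let $F$ be a closed set with Lipschitz boundary and $0<\mathbf I(F)<\infty$. Suppose that its set $\mathcal D$ of dominating points lies in $\cR$, and let $U$ be an open neighborhood of $\mathcal D$ with compact closure in $\cR$. If $\pi_x$ is non-lattice for all $x\in\mathcal D$, then
\begin{equation}\label{eq-main}
\PP(X_k\in F)\sim\Big(\frac n{2\pi}\Big)^{d/2}\int_{F\cap U}A(x)\,e^{-nI(x)}\,dx .
\end{equation}
\item In the setting of part 2, suppose that $\mathcal D$ is finite and that $\partial F$ is $C^2$ near $\mathcal D$. Suppose also that at each $x\in\mathcal D$ the Hessian $M_x$ of $I|_{\partial F}$, in an orthonormal tangent basis, is positive definite. Then, with $\det M_x=1$ if $d=1$,
\begin{equation}\label{eq-BR}
\PP(X_k\in F)\sim\frac{e^{-n\mathbf I(F)}}{\sqrt{2\pi n}}\sum_{x\in\mathcal D}\frac{A(x)}{|\nabla I(x)|\sqrt{\det M_x}} .
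\end{equation}
\end{enumerate}
Without the non-lattice condition, \eqref{eq-main} and \eqref{eq-BR} hold with $\asymp$ in place of $\sim$.
\end{theorem}

The condition $\mathcal D\subset\cR$ holds whenever $\mathbf I(F)$ is below the positive number $\inf_{x\notin\cR}I(x)$. The next theorem shows that it holds generically up to the level $\inf_{x\notin\cO}I(x)$, which is infinite when $\cO=\R^d$.

\begin{theorem}\label{thm-generic}
Let Assumptions~\ref{as-f}--\ref{as-smooth} hold, and let $\pi_x$ be non-lattice for all $x\in\cO$. Let $F_\omega$ be one of the families
\[
\{|x|\ge\omega\}\ \ (\omega>0),\qquad
\{f(x)-f(0)\ge\omega\}\ \ (\omega>0),\qquad
\{\omega\cdot x\ge1\}\ \ (\omega\in\R^d\setminus\{0\}).
\]
For Lebesgue almost every $\omega$ with $\mathbf I(F_\omega)<\inf_{x\notin\cO}I(x)$, all dominating points of $F_\omega$ are regular and \eqref{eq-main} holds. In the third family, for almost every such $\omega$, there is exactly one dominating point and \eqref{eq-BR} holds.
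\end{theorem}

\subsection{Discussions and interpretations}

\subsubsection{Dependence on the initialization}
The right side of \eqref{eq-main} does not involve $X_1$. The offset $b$ contributes only the factor $e^{-(b-1)\mathbf I(F)}$. Section~\ref{sec-gain} shows that the condition $a\mu>1$ is needed for $X_1$ to be forgotten at this precision.

\subsubsection{Small deviations}
Part 1 of Theorem~\ref{thm-main} allows $x_k\to0$ at any speed. Since $A(0)=(\det S)^{-1/2}$ and $I(x)=\frac12x^\top S^{-1}x+O(|x|^3)$, it contains a local limit theorem for the normal approximation with covariance $S/n$. That approximation has vanishing relative error for $|x_k|=o(k^{-1/3})$. The same formula thus covers normal, moderate and large deviations.

\subsubsection{Exactness of the rate function}
By \eqref{eq-coarse}, every neighborhood of a regular point $x$ has probability at least $e^{-nI(x)-o(n)}$. Hence the rate in Lemma~\ref{lem-UB} cannot be improved on $\cR$. For i.i.d.\ noise this extends to every $x$ with $I(x)<\infty$. Indeed, minimizers $x_i$ of $I+i|\cdot-x|^2$ are regular by Lemma~\ref{lem-reg}, tend to $x$, and satisfy $I(x_i)\le I(x)$.

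\section{Gaussian noise: analytical characterization of the prefactor}

In this section $d=1$, and $\pi_x$ is normal with mean zero and variance $\sigma^2(x)>0$.

\subsection{Constant variance and a general cost}

Let $\sigma$ be constant, and let Assumptions~\ref{as-f} and~\ref{as-smooth} hold. We first check that $\cR=\R$. Along \eqref{eq-char},
\[
\dot p=(af''-1)p,\qquad \ddot\phi=a^2\sigma^2(af''-1)p-af''\dot\phi .
\]
On each of the two branches of the unstable manifold of the origin, $\dot\phi$ has the sign of $p$ near the origin, and these equations show that it keeps that sign. The manifold is therefore the graph of a $C^2$ function $P$ over an interval. By Lemma~\ref{lem-reg}, $I$ is continuous and $\cR$ is dense. So the interval is $\R$, and $I=-\cH(\cdot,P)$ is $C^2$. Every point then has a proximal subgradient and is regular.

Now $v=a^2\sigma^2I'-af'$, and \eqref{eq-HJ} becomes the scalar differential equation
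\[
v=a\,\mathrm{sgn}(x)\sqrt{f'^2-2\sigma^2I}.
\]
Differentiating \eqref{eq-HJ} gives $vI''=(af''-1)I'$. Substituting in \eqref{eq-w},
\[
(\log A)'=\frac wv=\frac{I''}{2I'}-\frac{v'}{2v}+\frac12(af''-1)I' .
\]
We integrate from $A(0)=S^{-1/2}$ and apply \eqref{eq-BR}. For every $\delta>0$,
\[
\PP(X_k\ge\delta)\sim\sqrt{\frac{af''(0)-1}{2\pi n\,I'(\delta)\,v(\delta)}}\;
\exp\Big(-nI(\delta)+\frac12\int_0^\delta(af''-1)I'\,dx\Big).
\]

\subsection{The condition $a\mu>1$}\label{sec-gain}

Let $f(x)=\mu x^2/2$, let $\sigma$ be constant, and suppose that $\frac12<a\mu\le1$. Then $X_k$ is normal. Its variance does not depend on $X_1$ and is asymptotic to $S/n$. Its mean is $(c+o(1))X_1n^{-a\mu}$ with $c>0$. By the normal tail formula, moving the starting point from $0$ to $X_1$ multiplies $\PP(X_k\ge\delta)$ by
\[
\exp\big((c\delta X_1/S+o(1))\,n^{1-a\mu}\big).
\]
This does not tend to one for $X_1\ne0$. Hence no sharp formula independent of $X_1$ holds in this range.

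\subsection{A change in the polynomial exponent}\label{sec-anomalous}

\begin{proposition}\label{prop-anomalous}
Let $f(x)=x^2$, $a=1$ and $\tau>0$. There is a smooth positive variance $\sigma^2(x)$, constant on $(-\infty,1]$ and on $[4,\infty)$, for which $I$ is smooth on $\R$ and
\[
\PP(X_k\ge\delta)\sim C(\delta)\,e^{-kI(\delta)}\times
\begin{cases}k^{-1/2},&0<\delta<2,\\ k^{-1-3\tau},&\delta>2,\end{cases}
\]
with $0<C(\delta)<\infty$.
\end{proposition}

Such a model satisfies Assumptions~\ref{as-f}--\ref{as-smooth}, and its noise is uniformly sub-Gaussian as required in \cite{BJK}.

\begin{proof}
Choose a smooth function $q>\frac12$ with $q=2$ outside $(1,4)$, $q<1$ on $(2,3)$, $q>1$ outside $[2,3]$, and $q'(3)=\tau$. Define $u$ by $u(x)=x^2/2$ for $x\le1$ and $xu'=qu$. Set
\[
\sigma^2=\frac{2(2q-1)x^2}{q^2u},
\]
with $\sigma^2(0)=3$. This function is constant on the two half-lines. Since $\cH(x,p)=\frac12\sigma^2p^2-2xp$, we have $u+\cH(x,u')=0$ and $v:=\cH_p(x,u')=2x(1-1/q)$.

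Along any path, $\frac d{ds}(e^su(\phi))\le e^s\cL(\phi,\dot\phi)$, with equality when $\dot\phi=v(\phi)$. An admissible path of finite cost has $e^s\phi(s)^2\to0$, by \eqref{eq-CS} in Appendix~A. As $u(x)\le Cx^2$, this gives $I\ge u$. The backward orbits of $v$ are bounded, so $I=u$.

These orbits tend to $0$ from $x<2$ and to $3$ from $x>2$. Thus $(-\infty,2)\subset\cR$, and \eqref{eq-BR} gives the first case. Since $v'(3)=6\tau$, the pair $((2,\infty),3)$ is a basin. We compute $\sigma^2(3)I''(3)=6\tau$, so
\[
\theta=3\tau-6\tau-\tfrac12=-3\tau-\tfrac12 .
\]
Appendix~D shows that $\beta>0$. The proof of Theorem~\ref{thm-main} applies to any basin with $\beta>0$, and multiplies the right sides by $\beta n^\theta$. This gives the second case.
\end{proof}

\section{Proof of Lemma~\ref{lem-main}}\label{sec-proof}

We weight the law of $Y_j$ by $e^{jI}$. By \eqref{eq-HJ}, the weighted measures evolve almost as a Markov chain with drift $v$. We test them against Gaussian functions that follow the optimal path backward in time, and show that the errors are summable over the whole run.

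Let $K\subset\cU$ be compact, and put $\hat K=\{\bar x\}\cup\{\phi_x(s):x\in K,\ s\le0\}$. The point $\bar x$ is linearly stable for the backward flow and attracts $\cU$. Hence $\hat K$ is a compact subset of $\cU$ and, for some $\gamma>0$,
\begin{equation}\label{eq-flow}
|\phi_x(s)-\bar x|+|D_x\phi_x(s)|\le Ce^{\gamma s},\qquad x\in\hat K,\ s\le0 .
\end{equation}
Choose $r>0$ and $\zeta\in C_c^\infty(\cU)$ with $0\le\zeta\le1$ and $\zeta=1$ within distance $2r$ of $\hat K$. Let $\tilde I=\zeta I$, extended by zero, and
\[
\nu_j(dy)=j^{-\theta}e^{j\tilde I(y)}\,\PP(Y_j\in dy).
\]
Lemma~\ref{lem-UB} gives
\begin{equation}\label{eq-mass}
\nu_j(\R^d)\le e^{o(j)} .
\end{equation}
By the Markov property, $\nu_{j+1}(\psi)=\nu_j(Q_j\psi)$, where
\[
Q_j\psi(y)=(1+1/j)^{-\theta}\,\E_y\big[e^{(j+1)\tilde I(y')-j\tilde I(y)}\psi(y')\big],\qquad y'=y+\frac{\xi}{j+1}.
\]
The weight in this expectation is at most $Ce^{C|\xi|}$.

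For $y$ within distance $r$ of $\hat K$, let $\tilde\pi_y$ be the law of $\xi$ weighted by $e^{I(y)+\nabla I(y)\cdot\xi}$. By \eqref{eq-HJ}, it is a probability measure. It has mean $v(y)$, covariance $\Sigma(y)\succ0$, and uniformly bounded exponential moments of each order. Write $\tilde\E_y$ for its expectation. Then $Q_j\psi(y)=\tilde\E_y[e^\rho\psi(y')]$ with
\[
\rho=(j+1)\big(\tilde I(y')-\tilde I(y)\big)-\nabla I(y)\cdot\xi-\theta\log(1+1/j).
\]
Since $\tilde I$ has three bounded derivatives, $|\rho|\le C(1+|\xi|)$ and
\[
\rho=j^{-1}\big(\tfrac12\xi^\top\nabla^2I(y)\xi-\theta\big)+O\big(j^{-2}(1+|\xi|^3)\big).
\]
Therefore, with $\varkappa=w-\theta+\dv v+d/2$,
\begin{equation}\label{eq-rho}
|e^\rho-1|\le Ce^{C|\xi|}/j,\qquad \tilde\E_ye^\rho=1+\varkappa(y)/j+O(j^{-2}).
\end{equation}
Note that $v$ is $C^2$, and that $\Sigma$ and $\varkappa$ are $C^1$.

\medskip\noindent\emph{Step 1: Gaussian test functions.}
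Let $x\in K$, $R\ge1$ and $n\ge R^2$. The constants in Steps 1 and 2 do not depend on $x$, $R$, $n$ or $j$. For real $t\in[2,n]$, put $y_t=\phi_x(\log(t/n))$ and $B_t=Dv(y_t)$. Let $W_t$ solve
\[
\dot W_t=\frac{B_tW_t+W_tB_t^\top}t-\frac{\Sigma(y_t)}{t^2},\qquad W_n=\frac{R^2}{n^2}\Id,
\]
and define
\[
\chi_t(z)=\frac{\cN(z;W_t)}{t^{d/2}A(y_t)},\qquad \psi_t(y)=\chi_t(y-y_t).
\]
We have $\partial_t\cN=\frac12\tr(\dot W_t\nabla^2\cN)$, $W_t\nabla\cN=-z\cN$, and $\frac d{dt}\log A(y_t)=(w(y_t)-\theta)/t$. These identities give
\begin{equation}\label{eq-PDE}
\partial_t\chi_t+\mathcal G_t\chi_t=0,\qquad
\mathcal G_t=\frac{\varkappa(y_t)}t+\frac{(B_tz)\cdot\nabla}t+\frac{\tr(\Sigma(y_t)\nabla^2)}{2t^2}.
\end{equation}

For $t\le\tau$, let $T_{t,\tau}$ be the Jacobian of the backward flow that takes $y_\tau$ to $y_t$. Then
\begin{equation}\label{eq-W}
W_t=\frac{R^2}{n^2}T_{t,n}T_{t,n}^\top+\int_t^nT_{t,\tau}\Sigma(y_\tau)T_{t,\tau}^\top\,\frac{d\tau}{\tau^2}.
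\end{equation}
By \eqref{eq-flow}, $|T_{t,\tau}|\le C(t/\tau)^\gamma$. Also $|T_{t,\tau}^{-1}|\le C$ when $\tau\le2t$. Treating $t\ge n/2$ and $t<n/2$ separately, we get
\[
ch_t^2\,\Id\preceq W_t\preceq Ch_t^2\,\Id,\qquad h_t^2:=\frac{n-t+R^2}{nt}.
\]
Thus $\psi_j$ has width of order $h_j$ and height of order $\Gamma_j:=j^{-d/2}h_j^{-d}$. Put $l_j=j^2h_j^2$. For $2\le m\le j\le n-1$,
\begin{equation}\label{eq-l}
1\le\tfrac12\min\{j,\,n-j+R^2\}\le l_j\le2j,
\qquad\text{so}\qquad
\sum_{j=m}^{n-1}l_j^{-3/2}\le C\big(m^{-1/2}+R^{-1}\big).
\end{equation}

\medskip\noindent\emph{Step 2: the error in one iteration.}
Write $z=y-y_j$ and $\Theta_j(y)=\min\{|z|^2/h_j^2,\ j|z|\}$. We claim that there is $j_0$ such that, for $j_0\le j\le n-1$ and all $y$,
\begin{equation}\label{eq-onestep}
|Q_j\psi_{j+1}(y)-\psi_j(y)|\le C\,l_j^{-3/2}\,\Gamma_j\,e^{-c\Theta_j(y)}\,\mathbf 1_{\{|z|\le r\}}+Ce^{-cj}.
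\end{equation}
We drop the index $j$ from $h,l,\Gamma$ and put $u=|z|/h$. With $\Delta=\xi/(j+1)-(y_{j+1}-y_j)$, we have $\psi_{j+1}(y')=\chi_{j+1}(z+\Delta)$.

\emph{Case 1: $|z|\le r$.} For $t\in[j,j+1]$ we have $h_t\asymp h$. Differentiating the normal density, and using \eqref{eq-PDE} and $l\le2j$ for the time derivatives, we obtain for each fixed $i$
\begin{equation}\label{eq-derivs}
h^i|\nabla^i\chi_t(z)|+l\,h^i|\partial_t\nabla^i\chi_t(z)|+l^2|\partial_t^2\chi_t(z)|\le C\,\Gamma e^{-c|z|^2/h^2},\qquad z\in\R^d .
\end{equation}
Since $y_{j+1}-y_j=v(y_j)/j+O(j^{-2})$, we have $|\Delta|\le C(1+|\xi|)/j$ and
\begin{equation}\label{eq-Delta}
\tilde\E_y\Delta=\frac{B_jz}j+O\Big(\frac{|z|^2}j+\frac1{j^2}\Big),\qquad
\tilde\E_y\Delta\Delta^\top=\frac{\Sigma(y_j)}{j^2}+O\Big(\frac{|z|}{j^2}+\frac1{j^3}\Big).
\end{equation}
Either $|\Delta|\le|z|/2$ or $2C(1+|\xi|)\ge j|z|$. The exponential moments of $\tilde\pi_y$ therefore give
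\begin{equation}\label{eq-segment}
\tilde\E_y\Big[e^{C|\xi|}\sup_{0\le\tau\le1}e^{-c|z+\tau\Delta|^2/h^2}\Big]\le C'e^{-c'\Theta_j(y)} .
\end{equation}
With $\delta\chi=\chi_{j+1}(z+\Delta)-\chi_{j+1}(z)$, decompose
\[
Q_j\psi_{j+1}(y)=\chi_{j+1}(z)\,\tilde\E_ye^\rho+\tilde\E_y[\delta\chi]+\tilde\E_y[(e^\rho-1)\,\delta\chi].
\]
By \eqref{eq-rho}, \eqref{eq-derivs} and \eqref{eq-segment}, the last term is at most $Cj^{-1}l^{-1/2}\Gamma e^{-c\Theta_j}$ in absolute value. Expand the middle term to second order in $\Delta$. The remainder is at most $Cl^{-3/2}\Gamma e^{-c\Theta_j}$, because $(jh)^{-3}=l^{-3/2}$.

Now insert \eqref{eq-rho} and \eqref{eq-Delta}, and replace $\varkappa(y)$ by $\varkappa(y_j)$. The errors in the terms of order zero, one and two are at most $C\Gamma e^{-cu^2}$ times
\[
\frac{u\sqrt l+1}{j^2},\qquad \frac{u^2\sqrt l}{j^2}+\frac1{j\sqrt l},\qquad \frac u{j\sqrt l}+\frac1{jl},
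\]
respectively. Each of these is at most $C(1+u^2)l^{-3/2}$. So $Q_j\psi_{j+1}(y)$ equals $(\chi_{j+1}+\mathcal G_j\chi_{j+1})(z)$ up to the error allowed in \eqref{eq-onestep}. Finally, \eqref{eq-PDE} and \eqref{eq-derivs} give
\[
\chi_{j+1}+\mathcal G_j\chi_{j+1}-\chi_j
=\big(\chi_{j+1}-\chi_j-\partial_t\chi_t|_{t=j}\big)+\mathcal G_j(\chi_{j+1}-\chi_j)
=O\big(l^{-2}\Gamma e^{-cu^2}\big).
\]

\emph{Case 2: $|z|>r$.} Now $|\xi|\le a|Z|+C|z|$. For large $j$, it follows that $|\Delta|\le|z|/2$ unless $a|Z|>j|z|/4$. Also $h^2\le2/j$ and $\Gamma\le j^{d/2}$. By \eqref{eq-moments},
\[
\psi_j(y)+Q_j\psi_{j+1}(y)\le Cj^{d/2}e^{C|z|}\big(e^{-cj|z|^2}+e^{-j|z|}\big)\le C'e^{-c'j}.
\]
This proves \eqref{eq-onestep}.

Integrating \eqref{eq-onestep} against $\nu_j$, summing, and using \eqref{eq-mass}, we get for $j_0\le m<n$
\begin{equation}\label{eq-tele}
|\nu_n(\psi_n)-\nu_m(\psi_m)|\le C\sum_{j=m}^{n-1}l_j^{-3/2}\,\Gamma_j\int_{\BB_{y_j}(r)}e^{-c_1\Theta_j}\,d\nu_j+Ce^{-cm},
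\end{equation}
with a fixed $c_1>0$. To bound the integrals, we tile $\R^d$ by closed cubes of a diameter $\epsilon\le2h_j$, and select in each cube the point nearest to $y_j$. Since $\Theta_j\ge\min\{u^2,u\}$,
\begin{equation}\label{eq-tile}
\sum_{\text{selected }y}e^{-c_1\Theta_j(y)/2}\le C(h_j/\epsilon)^d .
\end{equation}

\medskip\noindent\emph{Step 3: an upper bound of the right order.}
We show that, for every compact $K_0\subset\cU$ and all large $j$,
\begin{equation}\label{eq-apriori}
\sup_{y\in K_0}j^{-\theta}\,\E\big[e^{jI(Y_j)};\ |Y_j-y|\le1/j\big]\le Cj^{-d/2}.
\end{equation}
Apply the construction above to $K=\{y:\dist(y,\hat K_0)\le r_0\}$, with $r_0>0$ so small that $K\subset\cU$. The test functions extend beyond $K$, and we compensate for this with a weight. Put
\[
V(y)=\sup_{s\le0}\min\{r_0,\ \dist(\phi_y(s),\hat K_0)\}\quad(y\in\cU),\qquad V(y)=r_0\quad(y\notin\cU).
\]
Then $V=0$ on $\hat K_0$ and $V=r_0$ outside $K$. By \eqref{eq-flow}, applied to a compact neighborhood of $K$, the function $V$ is Lipschitz on $\R^d$. Moreover $V(y_j)\le V(x)$, so $V(y)\le V(x)+C|z|$. By Cauchy--Schwarz,
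\[
jV(y)^2\le nV(x)^2+\frac{C^2jn}{n-j}|z|^2\le nV(x)^2+2C^2R^2\frac{|z|^2}{h_j^2}.
\]
Since $V^2$ is Lipschitz, we also have $jV(y)^2\le nV(x)^2+Cj|z|$. Together,
\begin{equation}\label{eq-V}
jV(y)^2\le nV(x)^2+C_2R^2\,\Theta_j(y),
\end{equation}
with $C_2$ independent of $R$. Set $\eta=c_1/(2C_2R^2)$ and
\[
\mathcal M_j=\sup_{y\in\R^d}e^{-\eta jV(y)^2}\,j^{d/2}R^{-d}\,\nu_j(\BB_y(R/j))<\infty .
\]
Let $m\ge\max\{j_0,R^2\}$. For $m\le j<n$, \eqref{eq-l} gives $R/j\le2h_j$. Using \eqref{eq-V}, and \eqref{eq-tile} with $\epsilon=R/j$, we find
\[
\Gamma_j\int e^{-c_1\Theta_j}\,d\nu_j\le C\,\mathcal M_j\,e^{\eta nV(x)^2}.
\]
We insert this in \eqref{eq-tele}. On $\BB_x(R/n)$ we have $\psi_n\ge cn^{d/2}R^{-d}$, and $\nu_m(\psi_m)\le Cm^{d/2}\nu_m(\R^d)$. This bounds the contribution of the points $x\in K$ to $\mathcal M_n$. The points outside $K$ contribute at most $n^{d/2}e^{-\eta r_0^2n}\nu_n(\R^d)$, which is bounded in $n$ by \eqref{eq-mass}. Hence, by \eqref{eq-l},
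\[
\mathcal M_n\le C_{m,R}+C_3\big(m^{-1/2}+R^{-1}\big)\max_{m\le j<n}\mathcal M_j,\qquad n>m,
\]
where $C_3$ does not depend on $m$ or $R$. Choose $R$, and then $m$, so that the coefficient of the maximum is at most $\frac12$. Induction gives $\sup_n\mathcal M_n<\infty$. This implies \eqref{eq-apriori}, because $V=0$ on $K_0$.

\medskip\noindent\emph{Step 4: the constant.}
Return to an arbitrary compact $K$ and an arbitrary $R\ge1$. Apply \eqref{eq-apriori} to the closed $r$-neighborhood of $\hat K$, and use \eqref{eq-tile} with $\epsilon=1/j$. Then \eqref{eq-tele} and \eqref{eq-l} give, for all large $m$ and all $n>m$ with $n\ge R^2$,
\begin{equation}\label{eq-tele2}
|\nu_n(\psi_n)-\nu_m(\psi_m)|\le C\big(m^{-1/2}+R^{-1}\big).
\end{equation}
Fix $m$ and $R$, and let $n\to\infty$. By \eqref{eq-flow}, $y_m\to\bar x$. By dominated convergence in \eqref{eq-W},
\[
mW_m\to\int_0^\infty e^{-s}e^{-sDv(\bar x)}\,\Sigma(\bar x)\,e^{-sDv(\bar x)^\top}ds=\bar S .
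\]
Both limits are uniform in $x\in K$. Since $A(\bar x)=(\det\bar S)^{-1/2}$, it follows that $\nu_m(\psi_m)\to(2\pi)^{-d/2}\beta_m$ uniformly, where
\begin{equation}\label{eq-beta}
\beta_m=\int\exp\Big(-\frac m2(y-\bar x)^\top\bar S^{-1}(y-\bar x)\Big)\,\nu_m(dy).
\end{equation}
Apply \eqref{eq-tele2} with two values of $m$, and let $n\to\infty$ and then $R\to\infty$. This shows that $\beta_m$ is a Cauchy sequence. By \eqref{eq-mass}, its limit $\beta$ depends only on $\tilde I$ near $\bar x$, so it does not depend on $K$ or $\zeta$. We conclude that
\begin{equation}\label{eq-coarse-n}
\limsup_{n\to\infty}\ \sup_{x\in K}\big|(2\pi)^{d/2}\nu_n(\psi_n)-\beta\big|\le C/R .
\end{equation}

For the basin $(\cR,0)$, we compare \eqref{eq-beta} with $\int e^{-m\tilde I}d\nu_m=1$. On a small ball around $0$ we have $\tilde I(y)=\frac12y^\top S^{-1}y+O(|y|^3)$. There the two integrands differ by at most $Cm|y|^3e^{-cm|y|^2}$, whose $\nu_m$-integral over the ball is $O(m^{-1/2})$ by \eqref{eq-apriori}. Outside the ball, both integrals are exponentially small by \eqref{eq-mass} and Lemma~\ref{lem-UB}. Thus $\beta=1$.

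\medskip\noindent\emph{Step 5: passage to the scale of one step.}
Let $x_n\to x$, and take for $K$ a compact neighborhood of $x$. We may replace $I$ by $\tilde I$ in the definition of $\sigma_{j,x_n}$, since for large $j$ and $n$ this changes nothing on a given bounded set. Fix an integer $i$, and let $j=n+i$. By \eqref{eq-apriori} and \eqref{eq-mass}, for large $n$,
\begin{equation}\label{eq-tight}
\sigma_{j,x_n}(\BB_u(1))\le C\quad\text{for }|u|\le rj,\qquad \sigma_{j,x_n}(\R^d)\le e^{o(j)} .
\end{equation}
From any subsequence we can therefore extract one along which $\sigma_{n+i,x_n}$ converges vaguely to a measure $\sigma^i$, for all $i\in\mathbb Z$. The limits satisfy $\sigma^i(\BB_u(1))\le C$ for all $i$ and $u$. By \eqref{eq-tight}, the convergence extends to integrands that are bounded by $Ce^{-|u|}$ and converge locally uniformly to a continuous function. Since
\[
\int\cN(u;R^2\Id)\,\sigma_{n,x_n}(du)=(2\pi)^{d/2}A(x_n)\,\nu_n(\psi_n),
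\]
where $\psi_n$ is centered at $x_n$, the bound \eqref{eq-coarse-n} proves \eqref{eq-coarse} for $\sigma=\sigma^0$.

Let $\varphi$ be continuous with compact support. The recursion for $\nu_j$ gives $\sigma_{j+1,x_n}(\varphi)=\sigma_{j,x_n}(\varphi_n)$ for a function $\varphi_n$ which, for $|u|\le rj$, equals
\[
\varphi_n(u)=(1+1/j)^{d/2}\,\tilde\E_{x_n+u/j}\big[e^\rho\,\varphi\big((1+1/j)u+\xi\big)\big].
\]
The law $\tilde\pi_y$ is weakly continuous in $y$, because its moment generating function is continuous in $y$. With \eqref{eq-rho}, this gives $\varphi_n(u)\to\int\varphi(u+\xi)\,\tilde\pi_x(d\xi)$ locally uniformly. For arbitrary $u$, use the definition of $Q_j$ and the bound $|\xi|\le a|Z|+C+C|u|/j$. For large $j$, the integrand vanishes unless $a|Z|\ge|u|/2-C$. So $|\varphi_n(u)|\le Ce^{-|u|}$ by \eqref{eq-moments}. Therefore
\[
\sigma^{i+1}=\sigma^i*\tilde\pi_x,\qquad i\in\mathbb Z .
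\]

The Choquet--Deny theorem \cite{CD} states that if $\pi$ is a probability measure on a locally compact abelian group, and a bounded continuous function $G$ satisfies $G=G*\pi$, then every point of the support of $\pi$ is a period of $G$. We apply it on $\mathbb Z\times\R^d$, with $\pi=\delta_1\otimes\tilde\pi_x$ and
\[
G(i,u)=\int\varphi(u'-u)\,\sigma^i(du').
\]
Every difference of two points in the support of $\tilde\pi_x$ is then a period of $G(0,\cdot)$. This support is $a(\operatorname{supp}\pi_x-g(x))$. If $\pi_x$ is non-lattice, $G(0,\cdot)$ is therefore constant for every $\varphi$, and $\sigma^0$ is a multiple of Lebesgue measure. Letting $R\to\infty$ in \eqref{eq-coarse} identifies the multiple as $\beta A(x)$. \qed

\section{Conclusions}

We determined rare event probabilities of SGD with smooth, strongly convex costs up to a factor $1+o(1)$, for sets whose dominating points are regular. For non-lattice i.i.d.\ noise whose support lies in no half-space, this covers almost every threshold. For bounded or iterate-dependent noise it covers almost every threshold in an explicit range, and an example shows that the power of $k$ can change at larger thresholds. We have not treated the exceptional thresholds, dominating points that belong to no basin, or the exact constant for lattice noise.

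\appendix
\section*{Appendix A.}

For $N\ge1$, let $\ell_N(x,z)=\sup_{|\lambda|\le N}\{\lambda\cdot z-\Lambda(\lambda;x)\}$. This function is nonnegative, convex in $z$, and globally Lipschitz in $(x,z)$. As $N\to\infty$, $\ell_N(x,u/a+g(x))$ increases to $\cL(x,u)$.

The \emph{control} of a path $\phi$ is $z=\dot\phi/a+g(\phi)$. Define $I_N\le I$ as in \eqref{eq-I}, with the cost $\mathcal C_N(\phi)=\int_{-\infty}^0e^s\ell_N(\phi,z)\,ds$. The zero path shows that $I_N(0)=I(0)=0$. Translating paths by a constant shows that $I_N$ is globally Lipschitz.

\begin{proof}[Proof of Lemma~\ref{lem-I}]
Strong convexity gives $\frac d{ds}|\phi|\le-a\mu|\phi|+a|z|$ almost everywhere. For an admissible path, since $a\mu>1$,
\begin{equation}\label{eq-path}
|\phi(s)|\le a\int_{-\infty}^se^{-a\mu(s-r)}|z(r)|\,dr\le ae^{-s}\int_{-\infty}^se^r|z(r)|\,dr .
\end{equation}
For $0<t\le N$ we have $\ell_N(x,z)\ge t|z|-\overline\Lambda(t)$. Hence, for Borel sets $E\subset(-\infty,0]$,
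\begin{equation}\label{eq-UI}
t\int_Ee^s|z|\,ds\le\mathcal C_N(\phi)+\overline\Lambda(t)\int_Ee^s\,ds .
\end{equation}
In particular, $I_N(x)\ge t|x|/a-\overline\Lambda(t)$. By \eqref{eq-moments}, $\overline\Lambda(t)\le Ct^2$ for $t\le1$. Thus $I_N(x)\ge c\min\{|x|,|x|^2\}$, uniformly in $N$.

Suppose that $N_i\to\infty$, and that admissible paths $\phi_i$ satisfy $\phi_i(0)\to x$ and $\mathcal C_{N_i}(\phi_i)\to M<\infty$. By \eqref{eq-UI}, their controls are uniformly integrable for the measure $e^sds$. By \eqref{eq-path}, the paths are locally bounded and equicontinuous, and $e^s\phi_i(s)\to0$ as $s\to-\infty$ uniformly in $i$. Along a subsequence, the controls converge weakly in $L^1(e^sds)$ and the paths converge locally uniformly. The limit $\phi$ is admissible, and its control $z$ is the weak limit.

For fixed $N$ and $T$, convexity and Lipschitz continuity of $\ell_N$ give $\int_{-T}^0e^s\ell_N(\phi,z)\,ds\le M$. By monotone convergence, $\phi$ has cost at most $M$ in \eqref{eq-I}. This proves that
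\begin{equation}\label{eq-Gamma}
x_i\to x,\ N_i\to\infty\quad\Longrightarrow\quad\liminf_iI_{N_i}(x_i)\ge I(x).
\end{equation}
Since $I_N\le I$, it follows that $I_N\uparrow I$, so $I$ is lower semicontinuous. Taking $x_i=x$, the same argument produces an optimal path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-UB}]
For $n\ge aL$ we have $|y-ag(y)/n|\le(1-a\mu/n)|y|$. So in each such iteration, $n|Y_n|$ increases by at most $a$ times the norm of the noise. Hence $n|Y_n|\le C+C\sum_{i<k}|Z_i|$, and \eqref{eq-moments} gives
\begin{equation}\label{eq-crude}
\E e^{tn|Y_n|}\le e^{C_tn}\qquad\text{for every }t>0 .
\end{equation}

Let $x$ be a point of differentiability of $I_N$. Apply the analogue of \eqref{eq-DP} for $I_N$ to the path $x+su$, and let $s\uparrow0$. This gives $I_N(x)+\nabla I_N(x)\cdot u\le\cL(x,u)$ for all $u$. By convex duality, $I_N+\cH(\cdot,\nabla I_N)\le0$ almost everywhere.

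Fix $\epsilon>0$. The function $\cH$ is convex in $p$, and Lipschitz in $x$ uniformly for bounded $p$. Mollifying $I_N$ therefore gives a smooth $G$, with bounded first and second derivatives, such that
\[
|G-I_N|\le\epsilon,\qquad G+\cH(\cdot,\nabla G)\le\epsilon .
\]
Uniformly on each ball $|y|\le R$,
\[
\E_y\,e^{nG(y+\xi/n)-(n-1)G(y)}\to e^{G(y)+\cH(y,\nabla G(y))}\le e^\epsilon .
\]
By \eqref{eq-crude} and the Cauchy--Schwarz and Markov inequalities, $\E[e^{nG(Y_n)};|Y_{n-1}|>R]\le1$ for a large fixed $R$ and all large $n$. So eventually
\[
\E e^{nG(Y_n)}\le e^{2\epsilon}\,\E e^{(n-1)G(Y_{n-1})}+1 .
\]
As $\epsilon$ is arbitrary, $\E e^{nI_N(Y_n)}\le e^{o(n)}$.

By \eqref{eq-Gamma} and the uniform lower bound on $I_N$, we have $\inf_FI_N\to\mathbf I(F)$ for closed $F$. Markov's inequality gives the first claim. By Dini's theorem, $\tilde I\le I_N+\epsilon$ for large $N$, which gives the second.
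\end{proof}

\begin{proof}[Derivation for Remark~\ref{rem-compare}]
Under the sub-Gaussian bound, $\cL(\phi,\dot\phi)\ge|z|^2/(2C_1)$. Cauchy--Schwarz in the first inequality of \eqref{eq-path} gives
\begin{equation}\label{eq-CS}
\frac{2a\mu-1}{2a^2C_1}\,e^s|\phi(s)|^2\le\int_{-\infty}^se^r\cL(\phi,\dot\phi)\,dr .
\end{equation}
Let $\phi$ be optimal for $x$, let $p(s)=e^{s(aH^\star-\Id)}\lambda$, and put
\[
\mathcal E(s)=e^sp(s)\cdot\phi(s)-\int_{-\infty}^se^r\cL(\phi,\dot\phi)\,dr .
\]
Then $|p|\le|\lambda|$ and $\mathcal E(-\infty)=0$. Where $\mathcal E>0$, \eqref{eq-CS} gives $|\phi|\le\delta$, and so
\[
\dot{\mathcal E}\le e^s\big[a\,p\cdot H^\star\phi+\cH(\phi,p)\big]\le e^s\big[\Lambda(ap;0)+r(\lambda)\big].
\]
The right side is nonnegative. Integrating yields $\lambda\cdot x-I(x)=\mathcal E(0)\le\Psi^\star(\lambda)+r(\lambda)$.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Lemma~\ref{lem-reg}]
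Since $\cH_{pp}\succ0$, the map $(x,p)\mapsto(x,\cH_p(x,p))$ is a $C^2$ diffeomorphism onto an open set. On that set $\cL$ is $C^2$, with $\cL_u=p$ and $\cL_x=-\cH_x$. Along a characteristic,
\begin{equation}\label{eq-EL}
\frac d{ds}(e^sp)=e^s\cL_x,\qquad \frac d{ds}(-e^s\cH)=e^s\cL .
\end{equation}
Add to a characteristic path on $[s,0]$ an affine function with small endpoint values $h_0$ at $s$ and $h_1$ at $0$. By the first identity in \eqref{eq-EL}, its cost changes by
\begin{equation}\label{eq-pert}
p(0)\cdot h_1-e^sp(s)\cdot h_0+O(|h_0|^2+|h_1|^2).
\end{equation}
For fixed $s<0$, this is uniform over compact families of characteristics.

\medskip\noindent\emph{Step 1: optimal paths are characteristics.}
Let $p\in\partial_PI(x)$ and $u=\cH_p(x,p)$. As $t\downarrow0$, \eqref{eq-DP} gives $I(x+tu)\le e^{-t}I(x)+t\cL(x,u)+o(t)$. Comparing with the subgradient inequality gives $I(x)+\cH(x,p)\le0$.

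Suppose further that the characteristic through $(x,p)$ exists for all $s\le0$. We claim that every optimal path $\phi$ for $x$ is its first component, and that $p(s)\in\partial_PI(\phi(s))$ for all $s\le0$.

Let $G$ be a quadratic polynomial with $G\le I$ near $x$, $G(x)=I(x)$ and $\nabla G(x)=p$. The method of characteristics gives a $C^2$ solution of
\[
\partial_sW+W+\cH(y,\nabla W)=0,\qquad W(0,\cdot)=G,
\]
in a neighborhood of $(0,x)$. Along any path $y(s)$ in that neighborhood,
\begin{equation}\label{eq-Fenchel}
\frac d{ds}\big(e^sW(s,y)\big)\le e^s\cL(y,\dot y),
\end{equation}
with equality exactly when $\dot y=\cH_p(y,\nabla W)$. For small $s<0$, follow this equation from $(s,\phi(s))$ to a point $(0,x')$. By \eqref{eq-DP},
\[
G(x')\le I(x')\le e^sI(\phi(s))+G(x')-e^sW(s,\phi(s)).
\]
So $W(s,\phi(s))\le I(\phi(s))$. Optimality of $\phi$ then gives
\[
\int_s^0e^r\cL(\phi,\dot\phi)\,dr=I(x)-e^sI(\phi(s))\le G(x)-e^sW(s,\phi(s)).
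\]
Thus \eqref{eq-Fenchel} is an equality along $\phi$, and $(\phi,\nabla W)$ solves \eqref{eq-char} on $[s,0]$.

Now suppose that $\phi$ agrees with the characteristic on some interval $[s,0]$ with $s<0$. Then \eqref{eq-DP}, together with \eqref{eq-pert} for $h_1=0$, gives
\[
I(\phi(s)+h_0)\ge I(\phi(s))+p(s)\cdot h_0-C|h_0|^2 .
\]
Hence $p(s)\in\partial_PI(\phi(s))$, and the local argument can be restarted at $s$. By continuity, agreement extends to all $s\le0$. This proves the claim. If the characteristic tends to the origin, \eqref{eq-EL} also gives $I(x)=-\cH(x,p)$.

\medskip\noindent\emph{Step 2: small subgradients.}
We have $\dot p=(a\nabla^2f(\phi)-\Id)p-\nabla_x\Lambda(ap;\phi)$. By Assumptions~\ref{as-f}--\ref{as-noise},
\[
\tfrac12\tfrac d{ds}|p|^2\ge\big(a\mu-1-a^2L_\Lambda|p|\big)|p|^2 .
\]
If $|p(0)|<\varrho$, then $|p|$ decreases exponentially in backward time. By \eqref{eq-moments}, $|\dot\phi|\le C(1+|\phi|)$, so the characteristic exists for all $s\le0$. If also $p(0)\in\partial_PI(x)$, then $\phi$ is admissible by Step 1. Its control is $\nabla_\lambda\Lambda(ap;\phi)$, so \eqref{eq-moments} and \eqref{eq-path} give $|\phi(s)|\le C|p(s)|$. Thus $x$ is regular. In particular, $0\in\cR$.

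The linearization of \eqref{eq-char} at the origin is
\[
\dot\phi=-aH^\star\phi+a^2\Sigma_0p,\qquad \dot p=(aH^\star-\Id)p .
\]
It is hyperbolic, and by \eqref{eq-S} its unstable space is $\{\phi=Sp\}$. We use the unstable manifold theorem \cite{Hartman}. For a hyperbolic zero of a $C^2$ vector field, it provides a local $C^2$ manifold tangent to the unstable space. Backward orbits from this manifold tend to the zero, and it contains every point whose backward orbit stays sufficiently close to the zero.

Here the manifold is the graph of a $C^2$ map $P$, with $P(0)=0$ and $DP(0)=S^{-1}$. By the preceding estimates, there is $\epsilon_0\in(0,\varrho)$ such that
\begin{equation}\label{eq-unstable}
q\in\partial_PI(y),\ |q|<\epsilon_0\quad\Longrightarrow\quad|y|\le C|q|\ \text{ and }\ q=P(y).
\end{equation}

\medskip\noindent\emph{Step 3: a criterion for smoothness.}
Let $p\in\partial_PI(x)$, and let $\tilde P$ be a $C^2$ map near $x$ with $\tilde P(x)=p$. Suppose that backward characteristics from its graph tend to the origin. Suppose also that every pair $(y,q)$ near $(x,p)$ with $q\in\partial_PI(y)$ lies on its graph. We claim that a neighborhood of $x$ is contained in $\cR$, and that on it $I$ is $C^3$, $\nabla I=\tilde P$, and \eqref{eq-HJ} holds.

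Since $I\ge0$, for large $M$ we have
\[
I(y)-p\cdot(y-x)+\tfrac M2|y-x|^2\ge I(x)+|y-x|^2\qquad\text{for all }y\in\R^d .
\]
Increase $M$ so that $\Xi(y)=\tilde P(y)-p+M(y-x)$ is injective near $x$. Subtract $\lambda\cdot(y-x)$ from the left side of the display, and let $y_\lambda$ minimize the result. Then $|y_\lambda-x|\le|\lambda|$ and $p+\lambda-M(y_\lambda-x)\in\partial_PI(y_\lambda)$. For small $\lambda$, this forces $\Xi(y_\lambda)=\lambda$.

Given $y$ near $x$, take $\lambda=\Xi(y)$. Then $y_\lambda=y$, so $\tilde P(y)\in\partial_PI(y)$ and $y$ is regular. By Step 1, $I=-\cH(\cdot,\tilde P)$ near $x$. This function is differentiable, so $\nabla I=\tilde P$, and the claim follows.

By \eqref{eq-unstable}, the criterion applies at $(0,0)$ with $\tilde P=P$. This gives $\nabla^2I(0)=S^{-1}$ and
\[
Dv(0)=a^2\Sigma_0S^{-1}-aH^\star=S(aH^\star-\Id)S^{-1}.
\]
We decrease $\epsilon_0$ so that $\nabla I=P$ near every point $y$ in \eqref{eq-unstable}.

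\medskip\noindent\emph{Step 4: smoothness near any regular point.}
Let $x$ be regular, with subgradient $p$, and let $G$ be as in Step 1. Choose $T>0$ with $|p(-T)|<\epsilon_0$, and put $y_0=\phi(-T)$. By Step 1 and \eqref{eq-unstable}, $p(-T)=P(y_0)$. For $y$ near $y_0$, run the characteristic from $(y,P(y))$ at time $-T$, and call its value at time $0$ $(\Phi(y),\Pi(y))$. The map $(\Phi,\Pi)$ is a $C^2$ immersion. With the integral taken along this characteristic, define
\[
\mathcal E(y)=e^{-T}I(y)+\int_{-T}^0e^s\cL\,ds-G(\Phi(y)),\qquad \mathsf e(y)=\Pi(y)-\nabla G(\Phi(y)).
\]
Both vanish at $y_0$, and \eqref{eq-EL} gives $\nabla\mathcal E=D\Phi^\top\mathsf e$. From $G\le I$, \eqref{eq-DP} and \eqref{eq-pert}, we get $0\le\mathcal E(y)+\mathsf e(y)\cdot h+C|h|^2$ for small $h$. Taking $h=-\mathsf e(y)/(2C)$ gives $|\mathsf e|^2\le4C\mathcal E$.

Suppose that $D\Phi(y_0)h=0$ for some $h\ne0$. Then $D\mathsf e(y_0)h=D\Pi(y_0)h\ne0$, so $|\mathsf e(y_0+th)|^2\ge ct^2$ for small $t$. On the other hand,
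\[
\frac d{dt}\mathcal E(y_0+th)=\mathsf e\cdot D\Phi\,h=O(t^2),
\]
so $\mathcal E(y_0+th)=O(|t|^3)$. This is a contradiction. Hence $\Phi$ is a local diffeomorphism.

Put $\tilde P=\Pi\circ\Phi^{-1}$. Let $(y,q)$ be near $(x,p)$, with $q\in\partial_PI(y)$. At time $-T$, its characteristic is near $(y_0,P(y_0))$, with second component of norm less than $\epsilon_0$. By Step 2, it exists for all negative times. By Step 1 and \eqref{eq-unstable}, it lies on the graph of $P$ at time $-T$. So $q=\tilde P(y)$, and Step 3 applies.

Step 1 also shows that each $\phi(s)$ is regular, with $p(s)=\nabla I(\phi(s))$. Thus $\dot\phi=v(\phi)$, and part 1 is proved.

\medskip\noindent\emph{Step 5: the set $\cO$.}
Each point of $\cO$ is the center of a closed ball $\BB$ on which one radius $r<\varrho$ works in the definition of $\cO$. By convexity and $\cH(x,0)=0$, we have $\cH(x,p)>0$ for $x\in\BB$ and $|p|\ge r$. The constant path gives $I(x)\le\cL(x,0)<\infty$. Since $I(x)+\cH(x,p)\le0$ for $p\in\partial_PI(x)$, every proximal subgradient at a point of $\BB$ has $|p|<r$. With Steps 1 and 2, this proves part 2.

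The characteristics from $\BB\times\{|p|\le r\}$ form a compact family on $[-1,0]$. By Step 1, \eqref{eq-DP} and \eqref{eq-pert}, there are $c,C$ such that
\begin{equation}\label{eq-semi}
I(x+h)\le I(x)+p\cdot h+C|h|^2,\qquad|h|\le c,
\end{equation}
whenever $x\in\BB$ and $p\in\partial_PI(x)$.

For any interior point $x$ of $\BB$, minimizers $x_i$ of $I+i|\cdot-x|^2$ tend to $x$, have proximal subgradients, and satisfy $I(x_i)\le I(x)$. Passing to the limit gives \eqref{eq-semi} at $x$, for some $|p|\le r$ and all $|h|<c$. Hence $I$ is locally semiconcave on $\cO$. Alexandrov's theorem \cite{CS} states that such a function has a second-order Taylor expansion at almost every point. At those points $\partial_PI$ is nonempty, and part 2 gives part 3.
\end{proof}

\section*{Appendix C.}

By Lemmas~\ref{lem-I} and~\ref{lem-reg}, $0\in\partial_PI(x)$ only for $x=0$. So if $F$ is closed and $0<\mathbf I(F)<\infty$, its dominating points form a nonempty compact subset of $\partial F$, and $\nabla I\ne0$ at those that are regular.

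\begin{proof}[Proof of Theorem~\ref{thm-main}]
Part 1 follows from Lemma~\ref{lem-main}, because $nI(x_k+u/n)-nI(x_k)\to\nabla I(x)\cdot u$ uniformly for bounded $u$.

For part 2, let $\mathsf m_n$ be the measure with density $(n/2\pi)^{d/2}Ae^{-nI}\mathbf 1_U$. Every neighborhood of a dominating point meets $F$ in a set of positive measure, so $\mathsf m_n(F)\ge e^{-n\mathbf I(F)-o(n)}$. Let $U'$ be any open neighborhood of $\mathcal D$. By Lemmas~\ref{lem-I} and~\ref{lem-UB}, both $\PP(Y_n\in F\setminus U')$ and $\mathsf m_n(F\setminus U')$ are $o(\mathsf m_n(F))$.

Cover $\mathcal D$ by finitely many open sets, each with compact closure inside a chart in $U$ where $F$ is a Lipschitz epigraph. Fix $\epsilon\in(0,1)$, and partition $\R^d$ into cubes of side $\epsilon/n$. By part 1 and compactness of $\mathcal D$, we can choose $U'$ inside this cover so that, for large $n$, every cube $E$ meeting $U'$ satisfies
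\[
|\PP(Y_n\in E)-\mathsf m_n(E)|\le\epsilon\,\mathsf m_n(E).
\]
It remains to bound the cubes that meet both $U'$ and $\partial F$. In each chart they lie in a layer of vertical thickness $C\epsilon/n$ around the graph. This layer has $\lceil1/\epsilon\rceil$ disjoint vertical translates contained in $F\cap U$, each by a distance at most $C/n$. Such translations change the density of $\mathsf m_n$ by a bounded factor. So these cubes have total $\mathsf m_n$-measure at most $C\epsilon\,\mathsf m_n(F)$, with $C$ independent of $\epsilon$. Summing over cubes and letting $\epsilon\to0$ proves \eqref{eq-main}.

Without the non-lattice condition, fix a large $R$ in \eqref{eq-coarse}. The first bound there controls the tail of the Gaussian integral in the second. Hence there is $R'$ such that all limits $\sigma$, for all $x\in\mathcal D$, give mass between two positive constants to the open and to the closed centered cube of side $R'$. It follows that $\PP(Y_n\in E)\asymp\mathsf m_n(E)$ uniformly for cubes $E$ of side $R'/n$ in a neighborhood of $\mathcal D$. In each chart, one vertical translation by $C/n$ moves the cubes that meet $F$ into the union of the cubes contained in $F$. Thus $\PP(Y_n\in F)\asymp\mathsf m_n(F)$.

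Part 3 is Laplace's method applied to \eqref{eq-main}. At $x\in\mathcal D$, the normal direction contributes $1/(n|\nabla I(x)|)$, and the tangential directions contribute $(2\pi/n)^{(d-1)/2}(\det M_x)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-generic}]
Put $J(\omega)=\mathbf I(F_\omega)$. Fix $\omega_0$ and $M$ with $J(\omega_0)<M<\inf_{x\notin\cO}I(x)$. The set $\{I\le M\}$ is a compact subset of $\cO$. Let $x$ be a dominating point of $F_\omega$. For $\omega'$ near $\omega$, let $\mathsf r(x,\omega')$ be the point where the ray from $0$ through $x$ meets $\partial F_{\omega'}$. In each family, $\mathsf r$ is $C^2$ and $\mathsf r(x,\omega)=x$.

Continuity of $I$ on $\cO$ shows first that $J<M$ near $\omega_0$. Then \eqref{eq-semi} gives
\[
J(\omega')\le I(\mathsf r(x,\omega'))\le J(\omega)+q\cdot(\omega'-\omega)+C|\omega'-\omega|^2
\]
for some $q=q(\omega)$, with $C$ uniform for $\omega,\omega'$ near $\omega_0$. So $J$ is semiconcave near $\omega_0$. By Alexandrov's theorem, for almost every such $\omega$ there is a quadratic polynomial $G$ with $G\le J$ near $\omega$ and $G(\omega)=J(\omega)$.

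Fix such an $\omega$ and a dominating point $x$. For $y$ near $x$, define $\Omega(y)$ as $|y|$, $f(y)-f(0)$ or $\omega/(\omega\cdot y)$, according to the family. Then $y\in F_{\Omega(y)}$, so $I(y)\ge G(\Omega(y))$, with equality at $x$. Thus $\partial_PI(x)\ne\emptyset$, and $x$ is regular by Lemma~\ref{lem-reg}. Theorem~\ref{thm-main} gives \eqref{eq-main}.

Consider now half-spaces. If $h\cdot x\ge0$, then $J(\omega+h)\le J(\omega)$. Hence $\nabla G(\omega)=-tx$ for some $t\ge0$. Differentiating $G\circ\Omega$ gives $\nabla I(x)=t\omega$, so $t>0$. Therefore $x=\nabla G(\omega)/(\omega\cdot\nabla G(\omega))$, and the dominating point is unique.

Finally, let $y=x+z$ with $z\perp\omega$ small, and put $h=\epsilon\,(z-(z\cdot y)\,\omega)$. Then $h\cdot y=0$, $h\cdot x=-\epsilon|z|^2$ and $|h|\le C\epsilon|z|$. Since $y\in F_{\omega+h}$,
\[
I(y)\ge G(\omega+h)\ge I(x)+(t\epsilon-C\epsilon^2)|z|^2 .
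\]
A small $\epsilon>0$ shows that $M_x\succ0$, and \eqref{eq-BR} follows.
\end{proof}

\section*{Appendix D.}

\begin{proof}[Proof that $\beta>0$ in Proposition~\ref{prop-anomalous}]
Put $\kappa=1+6\tau$ and $z_j=Y_j-3$. Define a law $\mathbb Q$ for the chain by changing the conditional means of the increments and keeping their variances. The first step is shifted so that the new iterate has mean $3$. Afterwards, $\xi_j$ has conditional mean $-\kappa z_{j-1}$. Thus
\[
z_j=(1-\kappa/j)\,z_{j-1}+\sigma(Y_{j-1})N_j/j,
\]
with independent standard normal variables $N_j$.

Under $\mathbb Q$ we have $\E z_j=0$. Since $\sigma$ is bounded and $\kappa>1$, the recursions for the second and fourth moments give $\E z_j^2=O(j^{-1})$ and $\E z_j^4=O(j^{-2})$. Consequently $\E\sigma^2(Y_j)=\sigma^2(3)+O(j^{-1})$. Inserting this in the recursion for the second moment gives
\[
\E z_j^2=\frac{\sigma^2(3)}{(2\kappa-1)j}+O(j^{-2}).
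\]

A step from $y=3+z$ has relative entropy $\cL(y,-\kappa z)$ with respect to the original chain. By \eqref{eq-HJ},
\[
\cL(y,-\kappa z)=I(y)-\kappa zI'(y)+\frac{(\kappa z+v(y))^2}{2\sigma^2(y)} .
\]
We expand at $z=0$, using $\sigma^2(3)I''(3)=v'(3)=6\tau$ and $\kappa+6\tau=2\kappa-1$:
\[
\cL(y,-\kappa z)=I(3)+(1-\kappa)I'(3)\,z-\theta\,\frac{2\kappa-1}{\sigma^2(3)}\,z^2+O(|z|^3).
\]
The error bound holds on all of $\R$, because the left side grows at most quadratically. The expected entropy of step $j$ is therefore $I(3)-\theta/j+O(j^{-3/2})$. The total up to index $m$ is $mI(3)-\theta\log m+O(1)$. By \eqref{eq-beta} and Jensen's inequality,
\[
\log(m^\theta\beta_m)\ge\E_{\mathbb Q}\Big[m\tilde I(Y_m)-\frac{m\,z_m^2}{2\bar S}\Big]-mI(3)+\theta\log m-C\ge\theta\log m-C' .
\]
Hence $\beta\ge e^{-C'}>0$.
\end{proof}

\end{document}
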